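# Valuing the Best of Arbitrarily Many Arms: Uniformly Valid Confidence Intervals That Are Exact at Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** After an experiment with many treatments, a decision-maker wants a confidence interval for the mean of the best one. Berman, Zhang and Zhao (2026) give an adaptive empirical likelihood interval whose coverage tends to the nominal level when the number of arms and their distributions are fixed. We construct an interval whose asymptotic coverage is at least nominal uniformly over all means, all variances and all numbers of arms. The number of arms may grow arbitrarily fast with the sample size, and only uniformly integrable second moments are required. Coverage is asymptotically exact in the setting of the earlier theorem, and it stays exact when any number of arms tie for best. The sample is not split. With one clearly best arm the interval is the uncorrected one, and with many tied binary arms its length is optimal, including the constant. The proof rests on a tail inequality for self-normalized sums that holds conditionally on surviving a screen, however unlikely survival is. We also show that the earlier interval can have coverage tending to zero with polynomially many arms.

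**Keywords:** A/B Testing, Winner's Curse, Many Arms, Self-Normalization, Uniform Inference

## 1. Introduction

Firms and researchers now compare large numbers of messages, prices or designs in a single experiment. Whether the exercise has found anything worth deploying depends on the mean outcome of the best treatment, $\theta_0=\max_{j\le J}\mu_j$. The largest sample mean overstates this value. The size of the overstatement depends on how many arms are close to the top, which is unknown.

Berman, Zhang and Zhao (2026), henceforth BZZ, call this error the global winner's curse. They estimate the number of tied arms with a pre-test and compare a profile empirical likelihood (EL) deviance with the matching chi-bar-squared quantile. Their Theorems 1 and 2 show that coverage tends to $1-\alpha$ for a fixed number of arms with fixed distributions and proportional sample sizes. These theorems do not cover near ties or experiments in which the number of arms is large relative to the data in each.

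The usual way to allow many arms is to approximate each arm's tail probability at a level of order $1/J$. This takes extra moments and a limit on the growth of $J$. We show that inference on $\theta_0$ needs neither.

We make three contributions. First, we give an interval whose coverage is at least $1-\alpha-o(1)$ as the smallest arm size $n$ grows, where the remainder does not depend on $J$, the means, the variances or the allocation (Theorem 1). Its coverage tends to exactly $1-\alpha$ under the assumptions of BZZ, and also when arbitrarily many arms tie (Corollary 1). A variant with no diverging pre-test threshold has the same coverage properties, but it may return a union of intervals (Theorem 2).

Second, we prove the inequality that makes this possible (Lemma 1). Among enough inferior arms, some will survive any screen, through events far too rare for a normal approximation to describe. We show that such a survivor is nonetheless unlikely to appear significantly better than $\theta_0$.

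Third, we bound the length of the interval and give a matching lower bound at ties (Proposition 1). We also show that a change of procedure is needed: with $n^2$ identical binary arms, the coverage of the BZZ interval tends to zero (Proposition 2).

## 2. Related literature

The closest results are those of BZZ and Namkoong (2026). The latter calibrates EL for directionally differentiable functionals, including the maximum of correlated means. Both give pointwise coverage in fixed dimension. Andrews, Kitagawa and McCloskey (2024) study the mean of the selected arm. Zrnic and Fithian (2024) and Shi and Barber (2026) give intervals that cover the best mean for any number of arms and adapt to the number of contenders. They assume known tail bounds and Gaussian errors, respectively. We assume neither, but we use independence across arms, which a randomized experiment supplies.

A second literature treats many means with unknown distributions. Normal calibration of $J$ studentized statistics is accurate for $\log J=o(n^{1/3})$, and bootstrap calibration for $\log J=o(n^{1/2})$, under moment conditions (Jing, Shao and Wang, 2003; Fan, Hall and Yao, 2007). Chernozhukov, Chetverikov and Kato (2019) allow dependence and screen out slack inequalities, again under a growth condition on $J$.

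Separating selection from evaluation is another way to handle many arms (Luedtke and van der Laan, 2018; Kim and Ramdas, 2025). Indeed, a valid interval for any $J$ can be built from a split-sample lower limit and an intersection-union upper limit (Berger, 1982). It is conservative at ties and loses data to the split. To our knowledge, no earlier interval is valid for unrestricted $J$ under second moments while also being exact at ties and using the full sample.

Our construction borrows several ideas.

- Testing conditionally on a screen is due to Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020). Tian and Ramdas (2021) spend a summable error budget over the survivors. These papers assume that $p$-values stay valid after conditioning. Lemma 1 lets us do without that assumption.
- Our critical values extend the known-distribution calculation of Dudewicz and Tong (1971). That two arms need no correction also appears in Benjamini, Hechtlinger and Stark (2019).
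- Theorem 2 is in the spirit of Cox and Shi (2023), who avoid tuning by conditioning on the active inequalities.
- Giné, Götze and Mason (1997) prove unconditional sub-Gaussian bounds for self-normalized sums. Devroye and Lugosi (2008) prove conditional tail bounds for functions on the discrete cube.

## 3. Setting and procedure

### 3.1 The experiment

Arm $j\in\{1,\dots,J\}$ has $n_j$ i.i.d. outcomes $X_{ji}$ with mean $\mu_j$ and variance $\sigma_j^2\in(0,\infty)$. Arms are independent and are labelled before the data are seen. Let $n=\min_j n_j$ and $\mathcal A^*=\{j:\mu_j=\theta_0\}$. We call the arms in $\mathcal A^*$ *best* and the others *inferior*.

**Assumption 1.** The law of each $(X_{j1}-\mu_j)/\sigma_j$ belongs to a fixed family $\mathcal F$ with
$$\lim_{M\to\infty}\ \sup_{P\in\mathcal F}E_P[Y^2;|Y|>M]=0.$$

We maintain this assumption throughout. It holds for any finite collection of laws with finite variance, and hence in the setting of BZZ. The procedure does not use $\mathcal F$.

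For a candidate value $\theta$, define
$$T_j(\theta)=\frac{\sum_i(X_{ji}-\theta)}{\{\sum_i(X_{ji}-\theta)^2\}^{1/2}},\qquad 0/0=0.$$
This is the signed root of the quadratic member of the generalized EL family (Newey and Smith, 2004). It is nonincreasing in $\theta$, and $|T_j|\le\sqrt{n_j}$. With $\hat\sigma_j^2=n_j^{-1}\sum_i(X_{ji}-\bar X_j)^2$ and $0\le x<\sqrt{n_j}$,
$$|T_j(\theta)|\le x\iff|\bar X_j-\theta|\le \frac{x\hat\sigma_j}{\sqrt{n_j-x^2}}.\tag{1}$$

Write $\bar\Phi=1-\Phi$, $a=\alpha/2$ and $z=\bar\Phi^{-1}(a)$. We take $0<\alpha\le0.3$, so that $z\ge1$.

### 3.2 Critical values

Fix a nonincreasing sequence of *caps* $\omega_r>0$ satisfying
$$\omega_1=\omega_2=1,\qquad \omega_{r+1}\ge\omega_r/2,\qquad \frac{\log(1/\omega_r)}{\log r}\to\infty.$$
Our default is $\omega_r=r^{-(\log\log r)/2}$ for $r\ge3$. Let $p_m\in(0,a]$ solve
$$\prod_{r=1}^m(1-p_m\wedge\omega_r)=1-\alpha+a^m.\tag{2}$$
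Lemma 2 in Appendix B shows that there is a unique solution. For $1\le r\le m\le J$, set
$$x_{m,r}=\begin{cases}\bar\Phi^{-1}(p_m\wedge\omega_r),&r\le\sqrt n,\\ \bar\Phi^{-1}(p_m\wedge\omega_J),&r>\sqrt n.\end{cases}\tag{3}$$

For $\alpha=0.05$ and $J\le\min(\sqrt n,10^4)$, the default caps do not bind. The critical value then depends only on $m$, and the labelling of the arms is irrelevant.

| $m$ | 1 | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $x_{m,r}$ | 1.96 | 1.96 | 2.12 | 2.57 | 3.28 | 3.88 |

### 3.3 The interval

Choose a screening threshold $\kappa_n\ge z$ with $\kappa_n\to\infty$. It does not have to grow with $J$.

> **Algorithm 1 (Interval for the best mean).**
> 1. For each $\theta$, list the *active* arms $\hat{\mathcal A}(\theta)=\{j:T_j(\theta)\ge-\kappa_n\}$ by label, as $j_1<\dots<j_m$. Call $r$ the *rank* of $j_r$.
> 2. Accept $\theta$ if $\max_jT_j(\theta)\ge-z$ and $T_{j_r}(\theta)\le x_{m,r}$ for every $r\le m$.
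> 3. Report the convex hull $\mathcal C$ of the accepted values.

The plug-in estimate $\max_j\bar X_j$ is always accepted. The active sets are nested, so the accepted values form at most $J$ intervals, whose endpoints follow from (1). No resampling is needed.

## 4. Coverage with any number of arms

### 4.1 A conditional tail bound

The first result concerns a single arm, so we drop the index $j$.

**Lemma 1 (Tail bound for survivors).** *Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with mean $\mu$, variance $\sigma^2\in(0,\infty)$ and $E|X_1-\mu|\ge2\beta\sigma$, where $\beta>0$. For $\theta\ge\mu$, put $\Delta=(\theta-\mu)/\sigma$ and $D=\sqrt n\,\Delta/\sqrt{1+\Delta^2}$. There are $c,C>0$ depending only on $\beta$ such that, for all $x\ge1$,*
$$\Pr\{T(\theta)>x\}\le C\left(\frac{e^{-cx^2}}{1+D}+\frac{\log^2n}{n}\right)\Pr\{T(\theta)\ge-1\}\tag{4}$$
*and*
$$\Pr\{T(\theta)>x\}\le Ce^{-cx^2}.\tag{5}$$

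The probability on the right of (4) can be exponentially small, or can be driven by one outlier. The proof never approximates it. Instead, it alters part of a sample with $T>x$ to obtain a much more likely sample that still has $T\ge-1$.

A term of order at least $1/n$ is unavoidable in (4). For fair binary outcomes and $\theta=1-n^{-2}$, the ratio of the two probabilities is $1/(n+1)$ for every $1\le x<\sqrt n$. This is why (3) treats large ranks separately.

### 4.2 The main theorem

Let $\mathcal E$ be the event that some inferior arm is active at some accepted value.

**Theorem 1 (Uniform coverage, exact at ties).** *There is a sequence $\delta_n\to0$, depending only on $\alpha$, $\mathcal F$, $(\omega_r)$ and $(\kappa_n)$, such that for every $J\ge1$, all means and variances, and all sample sizes with $\min_jn_j=n$,*
$$1-\alpha-\delta_n\ \le\ \Pr(\theta_0\in\mathcal C)\ \le\ 1-\alpha+\delta_n+\Pr(\mathcal E).$$

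The proof conditions on the active set and does not require it to estimate $\mathcal A^*$ consistently. The central limit theorem handles active arms near the top, and Lemma 1 handles those far below it. The caps keep the approximation errors from accumulating across arms.

Some protection of this kind is necessary. Take $J=\lceil e^{n/4}\rceil$ binary arms, each with mean $0.9$. With probability tending to one, some arm records only successes and has $T_j(\theta_0)=\sqrt n$. The normal Bonferroni critical value is only about $\sqrt{n/2}$, so even a Bonferroni interval fails.

**Corollary 1 (Exact coverage).** *Along a sequence of experiments with $n\to\infty$, we have $\Pr(\theta_0\in\mathcal C)\to1-\alpha$ in the following case:*

*(a) all arms are tied, and $J$ is arbitrary.*

*Suppose next that $\kappa_n=o(\sqrt n)$, the variances are bounded above, and the gaps $\theta_0-\mu_j$ of inferior arms are bounded away from zero. Then the same limit holds in two further cases:*

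*(b) the number of inferior arms is bounded, and the number of best arms is arbitrary;*

*(c) outcomes lie in $[0,1]$ and $\log(1/\omega_J)=o(n)$.*

*In (b) and (c), if the best arm $j^*$ is unique, then $\mathcal C=\{\theta:|T_{j^*}(\theta)|\le z\}$ with probability tending to one.*

Case (b) contains the setting of Theorems 1 and 2 of BZZ. With the default caps, case (c) allows $\log J=o(n/\log n)$. At near ties the interval remains valid by Theorem 1, but it may be conservative.

### 4.3 Removing the diverging threshold

Exactness at ties does not require $\kappa_n\to\infty$. Put
$$\rho=\frac a{1-a},\qquad \pi_m=(1-\alpha)\{1-(-\rho)^m\},$$
and for $m\ge1$ let $p_m'\in(0,a]$ solve
$$\prod_{r=1}^m\left(1-\frac{p'_m\wedge\omega_r}{1-a}\right)=\pi_m.\tag{6}$$
Let $\mathcal C'$ be the set of values accepted in Algorithm 1 when $\kappa_n$ is replaced by $z$ and $p_m$ by $p'_m$.

**Theorem 2 (A fixed screen suffices).** *There is a sequence $\delta_n'\to0$, depending only on $\alpha$, $\mathcal F$ and $(\omega_r)$, such that in every experiment with $\min_jn_j=n$,*
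$$1-\alpha-\delta'_n\ \le\ \Pr(\theta_0\in\mathcal C')\ \le\ 1-\alpha+\delta'_n+\Pr\{T_j(\theta_0)\ge-z\text{ for some }j\notin\mathcal A^*\}.$$

A fixed screen discards a best arm with probability close to $a$. The alternating term in $\pi_m$ offsets this error for every number of ties at once. The set $\mathcal C'$ need not be connected. Its convex hull inherits the lower bound.

## 5. Analysis of length and comparison with the pre-test interval

**Proposition 1 (Length).**

*(i) Let $\bar x=x_{J,J}$. Then $\bar x^2\le2\log\max(J/a,1/\omega_J)$. If $\bar x^2<n$, then for every data set*
$$|\mathcal C|\le(z+\bar x)\max_j\frac{\hat\sigma_j}{\sqrt{n_j-\bar x^2}}.$$

*(ii) In case (c) of Corollary 1, suppose that $k=|\mathcal A^*|\to\infty$ and that the best arms have variance at most a constant $\sigma^2$. Then*
$$|\mathcal C|\le\{1+o_p(1)\}\,\sigma\sqrt{2\log k/n}.$$

*(iii) Consider binary arms with $n_j=n$. Take any interval whose coverage is at least $1-\alpha-o(1)$ uniformly over means in $[1/4,3/4]$. Suppose the means lie in this range, $\theta_0=1/2$, $k\to\infty$ and $\log k=o(n)$. For each $\eta\in(0,1)$, with probability at least $1-2\alpha-o(1)$, the interval has length at least $(1-\eta)\frac12\sqrt{2\log k/n}$.*

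Part (iii) shows that the constant in (ii) cannot be improved. For bounded outcomes and $\bar x^2=o(n)$, part (i) gives length of order $\sqrt{\log J/n}$ at every mean vector, up to a factor that the caps can make grow arbitrarily slowly. By contrast, the chi-bar-squared quantile for $k$ tied arms grows linearly in $k$. In the Gaussian limit, the upper endpoint of the BZZ interval therefore lies of order $\sqrt k$ standard errors above the plug-in estimate.

**Proposition 2 (The pre-test interval fails with many arms).** *Let $J=n^2$, and let every arm have $n$ Bernoulli$(1/2)$ outcomes. The interval of Algorithm 1 in BZZ has coverage tending to zero.*

In the same experiment, the coverage of $\mathcal C$ tends to $1-\alpha$ and its length is optimal.

## 6. Conclusion

The number of arms places no limit on valid inference for the best mean. Under second moments, one full-sample interval is uniformly valid, exact at ties, and uncorrected when one arm clearly leads.

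The results have limits. They require independent arms and a confidence level of at least 70%, and they give no rate for $\delta_n$. They concern the best mean rather than the mean of the selected arm. When the caps bind, the interval depends on how the arms were labelled. Finally, validity for all $J$ does not make the interval short for all $J$: with very many arms or heavy tails, it can be wide.

# Supplementary Materials

## A. Proof of the conditional tail bound

We prove Lemma 1 in four steps. Constants depend only on $\beta$. We may assume that $n$ exceeds such a constant. For smaller $n$, both claims hold after enlarging $C$, because $\{T>x\}\subset\{T\ge-1\}$ and $T\le\sqrt n$.

Let $Y_i=(X_i-\mu)/\sigma$ have law $P$, and put
$$W_i=Y_i-\Delta,\quad S=\sum_iW_i,\quad V^2=\sum_iW_i^2,\quad\tau^2=EW_1^2=1+\Delta^2,\quad\gamma=\Pr(T\ge-1).$$
Then $T=S/V$. Also $EY_1^+=EY_1^-\ge\beta$ and $\beta\le1/2$. Write $\|Y\|^2=\sum_iY_i^2$.

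**Step 1: Changing one observation.** If $T>1$, then $S>V\ge W_i$, so $S-W_i>0$ for every $i$. Conversely, if $S-W_i>0$ for some $i$, then $S>W_i\ge-V$, so $T\ge-1$. Hence an arbitrary change to one observation of a sample with $T>1$ leaves $T\ge-1$.

Since $W_1$ and $S-W_1$ are independent, it also follows that
$$E[V^2;T>1]\le nE[W_1^2;S-W_1>0]=n\tau^2\Pr(S-W_1>0)\le n\tau^2\gamma.\tag{A.1}$$

**Step 2: Thinning the positive observations.** We claim that for $u>0$ and $v\ge\sqrt n/\beta$,
$$\Pr(S>2u,\ \|Y\|\le v)\le2\gamma\exp\left\{-\frac{u(u+n\Delta)}{4v^2}\right\}.\tag{A.2}$$

Set $\lambda=u/(4v^2)$. Independently for each $i$, with probability $\min(1,\lambda Y_i^+)$, replace $Y_i$ by a fresh draw from $\nu(dy)=y^-P(dy)/EY_1^-$. Call the result $Y_i'$, and let $S'=\sum_i(Y_i'-\Delta)$.

The $Y'_i$ are i.i.d. with a density $g$ relative to $P$. For $y\ge0$, $g(y)=(1-\lambda y)^+$. For $y<0$,
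$$g(y)=1+y^-\,\frac{E\min(1,\lambda Y_1^+)}{EY_1^-}\le1-\lambda y.$$
Thus $g(y)\le e^{-\lambda y}$ everywhere, and
$$\Pr(S'>u)\le E[e^{-\lambda(S+n\Delta)};S>u]\le e^{-\lambda(u+n\Delta)}\gamma.$$

The mean of $\nu$ is at least $-1/\beta$. On $\{\|Y\|\le v\}$, the nonnegative variable $S-S'$ therefore has conditional mean, given the original sample, at most
$$\lambda\sum_iY_i^+(Y_i^++1/\beta)\le\lambda(v^2+\sqrt n\,v/\beta)\le u/2.$$
By Markov's inequality, $S-S'<u$ with conditional probability at least $1/2$. So $\Pr(S'>u)\ge\frac12\Pr(S>2u,\|Y\|\le v)$, which proves (A.2).

**Step 3: Samples with few negative observations.** Let $F=[-4/\beta,-\beta/4]$ and $f=P(F)<1$. Splitting $EY_1^-$ at the endpoints of $F$ and using $EY_1^2=1$ gives
$$\beta\le\beta/4+\sqrt f+\beta/4.$$
Hence $f\ge\beta^2/4$. If $Y_i\in F$, then $\beta\tau/4\le-W_i\le5\tau/\beta$. The count $N=\#\{i:Y_i\in F\}$ is binomial, and
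$$V\ge\beta\tau\sqrt N/4.\tag{A.3}$$
We claim that
$$\Pr(T>1,\ N\le nf/4)\le C\gamma\,\frac{\log^2n}{n}.\tag{A.4}$$

Take a sample conditioned on $N=\ell$. Choose $h$ of its other $n-\ell$ positions uniformly at random, and redraw them from $P(\cdot\mid F)$. The result has the law of a sample conditioned on $N=\ell+h$. Moreover, for $\ell\le nf$,
$$\frac{\Pr(N=\ell)}{\Pr(N=\ell+1)}=\frac{(\ell+1)(1-f)}{(n-\ell)f}\le\frac{\ell+1}{nf}.\tag{A.5}$$
Put $h_0=\lceil\log_2n\rceil$ and $\ell_0=\lceil(40h_0/\beta^2)^2\rceil$. For large $n$, both are at most $nf/4$.

*Case 1: $\ell<\ell_0$.* Use $h=1$. Step 1 and (A.5) give
$$\Pr(T>1,N=\ell)\le\frac{\ell_0}{nf}\Pr(T\ge-1,N=\ell+1).$$

*Case 2: $\ell_0\le\ell\le nf/4$.* Use $h=h_0$. By (A.3), the new values of $W$ sum to at least $-5h_0\tau/\beta\ge-V/2$.

Given the sample, the absolute values of the removed $W_i$ have expected sum at most $h_0V/\sqrt{n-\ell}\le V/4$, by Cauchy–Schwarz. With conditional probability at least $1/2$, their sum is at most $V/2$. If this happens and $T>1$, the new total is at least $S-V>0$.

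Applying (A.5) $h_0$ times gives $\Pr(N=\ell)\le2^{-h_0}\Pr(N=\ell+h_0)$. Therefore
$$\Pr(T>1,N=\ell)\le\frac2n\Pr(T\ge-1,N=\ell+h_0).$$

Within each case, the events on the right are disjoint as $\ell$ varies. Summing bounds the left side of (A.4) by $\{\ell_0/(nf)+2/n\}\gamma$, which proves the claim.

**Step 4: Summing over the size of $V$.** On $\{N>nf/4\}$, (A.3) gives $V\ge v_0:=\beta^2\tau\sqrt n/16$. For $i\ge0$, let
$$B_i=\{T>x,\ 2^iv_0\le V<2^{i+1}v_0\}.$$
By (A.1), $\Pr(B_i)\le C4^{-i}\gamma$.

On $B_i$, we have $S>x2^iv_0$ and $\|Y\|\le V+\sqrt n\Delta\le C_12^iv_0$. Take $C_1$ large enough that $C_1v_0\ge\sqrt n/\beta$. Then (A.2), with $u=x2^{i-1}v_0$ and $v=C_12^iv_0$, gives
$$\Pr(B_i)\le2\gamma\exp(-cx^2-c2^{-i}D).$$
Taking the geometric mean of the two bounds,
$$\sum_{i\ge0}\Pr(B_i)\le C\gamma e^{-cx^2/2}\sum_{i\ge0}2^{-i}e^{-c2^{-i}D/2}\le\frac{C'\gamma e^{-cx^2/2}}{1+D}.$$
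Together with (A.4), this proves (4).

For (5), replace (A.4) by the Chernoff bound $\Pr(N\le nf/4)\le e^{-cn}$, and note that $T>x$ requires $n>x^2$. ∎

## B. Coverage details

We repeatedly use the following fact. If $b_r,b_r'\in[0,1]$ and $b_r\le b_r'+e_r$ with $e_r\ge0$, then
$$\prod_r(1-b_r)\ge\prod_r(1-b'_r)-\sum_re_r.\tag{B.1}$$
Note also that $\sum_r\omega_r<\infty$.

### B.1 Properties of the critical values

**Lemma 2.** *Equation (2) has a unique solution $p_m\in(0,a]$. The sequence $p_m$ is nonincreasing, with $p_1=p_2=a$, $p_m\ge a/m$ and $\inf_mp_m>0$. For every nonempty $I\subset\{1,\dots,m\}$,*
$$\prod_{r\in I}(1-p_m\wedge\omega_r)-a^{|I|}\ge1-\alpha.\tag{B.2}$$

*Proof.* For $p\in(0,a]$, define
$$G_l(p)=\prod_{r\le l}(1-p\wedge\omega_r)-a^l,\qquad b_l=(p\wedge\omega_{l+1})\prod_{r\le l}(1-p\wedge\omega_r).$$
Then $G_l-G_{l+1}=b_l-a^l(1-a)$. Since $b_{l+1}/b_l\ge(1-a)/2\ge a$, the ratio $b_l/a^l$ is nondecreasing. So once $G_l$ stops increasing in $l$, it never increases again.

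At $p=a$ we have $G_1=G_2=1-\alpha$, and hence $G_m(a)\le1-\alpha$. The function $G_m$ is continuous and strictly decreasing, with $G_m(0+)=1-a^m>1-\alpha$. This gives existence and uniqueness.

We have $G_1(p_m)\ge1-\alpha=G_m(p_m)$. The shape of the sequence then gives $G_l(p_m)\ge1-\alpha$ for all $l\le m$, and so $p_m\le p_l$. Because $\omega_r$ is nonincreasing, the left side of (B.2) is at least $G_{|I|}(p_m)$, which proves (B.2).

Finally, (2) implies $\sum_{r\le m}p_m\wedge\omega_r\ge\alpha-a^m\ge a$. Hence $p_m\ge a/m$. Since $\sum_{r\ge1}p\wedge\omega_r\to0$ as $p\to0$, it also follows that $\inf_m p_m>0$. ∎

In particular, $x_{m,r}\ge z$ is nondecreasing in both indices. For fixed $r$ and $n\ge r^2$, it is bounded uniformly in $m$ and $J$.

### B.2 Comparison with the normal distribution

Write $T_j=T_j(\theta_0)$, and put
$$s_j=\Pr(T_j\ge-z),\qquad t_j=\Pr(T_j\ge-\kappa_n),\qquad y_r=\bar\Phi^{-1}(a\wedge\omega_r).$$

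**Lemma 3.** *There are $\epsilon_n\to0$ and $e_{n,r}\ge0$ with $\sum_{r\le\sqrt n}e_{n,r}\to0$ such that the following hold in every experiment.*

*(i) For $j\in\mathcal A^*$, $\sup_x|\Pr(T_j\le x)-\Phi(x)|\le\epsilon_n$.*

*(ii) For all $j$, all $r$ and all $x\ge y_r$,*
$$\Pr(T_j>x)\le\bar\Phi(x)\min\left\{t_j,\frac{s_j}{1-a}\right\}+e_{n,r}s_j.$$

*(iii) If $J>\sqrt n$, then $\Pr(\max_jT_j>y_J)\le\epsilon_n$.*

*Proof.* Choose $M$ with $E[Y^2;|Y|>M]\le1/2$ throughout $\mathcal F$. Then $E|Y|\ge1/(2M)$, so Lemma 1 applies to all arms with common constants.

Consider any sequence of arms, from experiments with $n\to\infty$. Pass to a subsequence along which $\sqrt{n_j}(\theta_0-\mu_j)/\sigma_j\to d\in[0,\infty]$.

*Case 1: $d<\infty$.* Assumption 1 gives the Lindeberg condition and the weak law for the sum of squares. Thus $T_j\Rightarrow N(-d,1)$, with uniform convergence of distribution functions. Taking $d=0$ proves (i). Also $t_j\to1$ and $s_j\to\bar\Phi(d-z)\in(0,1-a]$. By log-concavity of $\bar\Phi$,
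$$\bar\Phi(x+d)\le\bar\Phi(x)\,\frac{\bar\Phi(d-z)}{\bar\Phi(-z)}\qquad(x\ge z).$$
So the inequality in (ii) holds for all $x\ge z$, with $o(1)$ in place of $e_{n,r}$.

*Case 2: $d=\infty$.* Here $D\to\infty$. Since $z\ge1$, (4) gives $\Pr(T_j>z)\le o(1)s_j$, and the same conclusion holds.

The sequence was arbitrary. Hence one sequence $\epsilon_n\to0$ works in place of $e_{n,r}$ for all arms and all $x\ge z$. Using (4) once more, we may take
$$e_{n,r}=\min\{\epsilon_n,Ce^{-cy_r^2}\}+C\,\frac{\log^2n}{n}.$$
The growth condition on the caps gives $y_r^2/\log r\to\infty$, so $\sum_re^{-cy_r^2}<\infty$. Dominated convergence then yields $\sum_{r\le\sqrt n}e_{n,r}\to0$.

By (5), the probability in (iii) is at most $CJe^{-cy_J^2}$. This tends to zero uniformly over $J>\sqrt n$, and we enlarge $\epsilon_n$ to cover it. ∎

### B.3 Proof of Theorem 1

**Lower bound.** Let $H$ be the event that $\max_jT_j\ge-z$ and that no active arm of rank $r\le\sqrt n$ exceeds its critical value at $\theta_0$. Larger ranks exist only if $J>\sqrt n$, and their critical values are at least $y_J$. Lemma 3(iii) therefore gives
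$$\Pr(\theta_0\in\mathcal C)\ge\Pr(H)-\epsilon_n.$$

Condition on $\hat{\mathcal A}(\theta_0)=\{j_1<\dots<j_m\}$ with $m\ge1$. The active statistics remain independent, each conditioned on being at least $-\kappa_n$. Put
$$q_r=p_m\wedge\omega_r,\qquad w_r=\min\left\{1,\frac{s_{j_r}}{(1-a)t_{j_r}}\right\}.$$
For $r\le\sqrt n$, Lemma 3(ii) bounds the conditional probability that arm $j_r$ exceeds its critical value by $w_rq_r+e_{n,r}$. For every $r$, the conditional probability that $T_{j_r}<-z$ is at most $1-w_r(1-a)$. By (B.1),
$$\Pr\{H\mid\hat{\mathcal A}(\theta_0)\}\ge\prod_{r\le m}(1-w_rq_r)-\prod_{r\le m}\{1-w_r(1-a)\}-\sum_{r\le\sqrt n}e_{n,r}.$$

Let $I$ be a random subset of $\{1,\dots,m\}$ that contains each $r$ independently with probability $w_r$. The difference of the two products equals
$$E\Big[\prod_{r\in I}(1-q_r)-a^{|I|}\Big].$$
The integrand is zero when $I$ is empty. Otherwise it is at least $1-\alpha$, by (B.2). The difference is therefore at least $(1-\alpha)\max_rw_r$.

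Fix one best arm. By Lemma 3(i), it is active with probability at least $\Phi(\kappa_n)-\epsilon_n$. When it is active, its weight $w_r$ is at least $1-2\epsilon_n$. Averaging over the active set gives $\Pr(H)\ge1-\alpha-o(1)$, uniformly over experiments.

**Upper bound.** List $\mathcal A^*$ as $i_1<\dots<i_k$. Suppose that $\theta_0\in\mathcal C$ and that $\mathcal E$ fails. Then there are accepted values $\theta'\le\theta_0\le\theta''$ at which only best arms are active.

Acceptance of $\theta''$ gives $\max_rT_{i_r}\ge-z$. At $\theta'$, arm $i_r$ is either inactive or has rank at most $r$ among at most $k$ active arms. In both cases, $T_{i_r}\le T_{i_r}(\theta')\le x_{k,r}$. Consequently,
$$\Pr(\theta_0\in\mathcal C)\le\Pr(\mathcal E)+\prod_{r\le k}\Pr(T_{i_r}\le x_{k,r})-\prod_{r\le k}\Pr(T_{i_r}<-z).$$

Fix an integer $M$ and let $n\ge M^2$. If $k\le M$, Lemma 3(i) and (2) bound the difference of products by $1-\alpha+2M\epsilon_n$. If $k>M$, drop the second product and keep only the first $M$ factors of the first. The difference is then at most
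$$\prod_{r\le M}(1-p_k\wedge\omega_r)+M\epsilon_n\le1-\alpha+a^M+\sum_{r>M}\omega_r+M\epsilon_n.$$
Neither bound depends on $k$ or $J$. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. ∎

### B.4 Proof of Corollary 1

It suffices to show that $\Pr(\mathcal E)\to0$. In case (a), $\mathcal E$ is empty.

In cases (b) and (c), let $j^*$ be the best arm with the smallest label. Uniformly over $j^*$ and the inferior arms, $\bar X_j-\mu_j=o_p(1)$ and $\hat\sigma_j=O_p(1)$. In (b), this follows from Chebyshev's and Markov's inequalities. In (c), it follows from boundedness, Hoeffding's inequality and $\log J=o(n)$.

Every critical value applied to $j^*$ is $o(\sqrt n)$. In (b), this is because its rank is bounded. In (c), it is because $\inf_m p_m>0$ and $\log(1/\omega_J)=o(n)$. By (1), all accepted values are therefore at least $\theta_0-o_p(1)$.

Since $\kappa_n=o(\sqrt n)$, (1) also shows that an inferior arm $j$ is active only for $\theta\le\mu_j+o_p(1)$, uniformly in $j$. The gaps are bounded away from zero, so $\Pr(\mathcal E)\to0$.

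Suppose $j^*$ is the only best arm. With probability tending to one, no other arm is active on $\mathcal C$ or on $\{\theta:|T_{j^*}(\theta)|\le z\}$. Since $x_{1,1}=z$, the two sets then coincide. ∎

### B.5 Proof of Theorem 2

Since $1-\alpha=(1-\rho)/(1+\rho)$, we have $\pi_0=0$, $\pi_1=1-\rho$, and $(1-\rho)^2\le\pi_m\le1-\rho$ for $m\ge2$. The left side of (6) is continuous and strictly decreasing in $p_m'$, starting from 1. At $p'_m=a$, it equals $1-\rho$ if $m=1$ and is at most $(1-\rho)^2$ otherwise. So $p_m'$ is well defined.

Let $A=\{j:T_j\ge-z\}$, and condition on $A$, with $|A|=m\ge1$. Apply Lemma 3 with any diverging $\kappa_n$, using only the second term of the minimum in (ii). An arm of rank $r\le\sqrt n$ exceeds its critical value with conditional probability at most $(p'_m\wedge\omega_r)/(1-a)+e_{n,r}$. By (B.1), (6) and Lemma 3(iii),
$$\Pr(\theta_0\in\mathcal C')\ge E\pi_{|A|}-o(1).$$

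If $A\subset\mathcal A^*$, keep only the constraints of rank at most $M$, where $M^2\le n$. Lemma 3(i) bounds the conditional acceptance probability by
$$\pi_m+CM\epsilon_n+2\sum_{r>M}\omega_r.$$
An empty $A$ leads to rejection. Letting $n\to\infty$ and then $M\to\infty$ gives
$$\Pr(\theta_0\in\mathcal C')\le E\pi_{|A|}+o(1)+\Pr(A\not\subset\mathcal A^*).$$

By independence across arms,
$$E\pi_{|A|}=(1-\alpha)\left\{1-\prod_{j=1}^J\left(1-\frac{s_j}{1-a}\right)\right\}.$$
Every factor lies in $[-\rho,1]$, and the factor of a best arm has absolute value at most $2\epsilon_n$. Thus $|E\pi_{|A|}-(1-\alpha)|\le2\epsilon_n$. All remainders are uniform over experiments. ∎

## C. Length and comparison details

### C.1 Proof of Proposition 1

**Part (i).** The bound on $\bar x$ follows from $p_J\ge a/J$ and $\bar\Phi(x)\le e^{-x^2/2}$.

Let $j$ maximize $U_j=\bar X_j+z\hat\sigma_j/\sqrt{n_j-z^2}$. By (1), every accepted $\theta$ is at most $U_j$. It also satisfies $T_j(\theta)\le\bar x$, and hence $\theta\ge\bar X_j-\bar x\hat\sigma_j/\sqrt{n_j-\bar x^2}$. Subtracting gives the claim.

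**Part (ii).** We may work outside $\mathcal E$, by Appendix B.4. At any accepted value, the first best arm is then inactive or has rank one, so its critical value is bounded. Hence $\inf\mathcal C\ge\theta_0-O_p(n^{-1/2})$.

Also $\sup\mathcal C\le\max_{j\in\mathcal A^*}\bar X_j+O(n^{-1/2})$. For fixed $\eta>0$, let $t=(1+\eta)\sigma\sqrt{2\log k/n}$, which tends to zero. Bernstein's inequality gives
$$\Pr\Big(\max_{j\in\mathcal A^*}\bar X_j>\theta_0+t\Big)\le k\exp\left\{-\frac{nt^2}{2\sigma^2+2t/3}\right\}\to0.$$

**Part (iii).** We use the standard mixture argument from sparse detection. Let $\xi=(1-\eta)\sqrt{2\log k/n}$, which tends to zero. Raising the mean of best arm $j$ to $(1+\xi)/2$ gives the likelihood ratio
$$\Lambda_j=\prod_i\{1+\xi(2X_{ji}-1)\}.$$
Under the original law, the $\Lambda_j$ are i.i.d. with mean one, and
$$E\Lambda_j^{1+\eta}=\exp\left\{\tfrac12n\eta(1+\eta)\xi^2(1+o(1))\right\}=k^{\eta(1+\eta)(1-\eta)^2+o(1)}=o(k^\eta).$$

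The inequality of von Bahr and Esseen (1965) states that $E|\sum_jZ_j|^q\le2\sum_jE|Z_j|^q$ for independent centered variables and $1\le q\le2$. With $q=1+\eta$, it yields $k^{-1}\sum_j\Lambda_j\to1$ in $L^1$. The equal mixture of the $k$ modified laws is therefore at total variation distance $o(1)$ from the original law.

It follows that, under the original law, the interval contains each of $1/2$ and $(1+\xi)/2$ with probability at least $1-\alpha-o(1)$. It contains both with probability at least $1-2\alpha-o(1)$. ∎

### C.2 Proof of Proposition 2

Let $Z_j=2\sqrt n(\bar X_j-1/2)$. The BZZ algorithm retains the arms whose studentized difference from the empirical winner is at most $\sqrt{\log n}$. Every sample variance is at most $n/\{4(n-1)\}$, so a retained arm satisfies
$$Z_j\ge\max_iZ_i-\{\sqrt2+o(1)\}\sqrt{\log n}.$$

By the moderate deviation estimate for the binomial law, $\Pr(Z_1>1.9\sqrt{\log n})=n^{-1.805+o(1)}$. With $J=n^2$, the maximum therefore exceeds $1.9\sqrt{\log n}$ with probability tending to one. On that event, for large $n$, every retained arm has $Z_j\ge0.4\sqrt{\log n}$. By Chebyshev's and Markov's inequalities, the number $J_{\mathrm{eff}}$ of retained arms is $o_p(J)$.

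The chi-bar-squared law for $m$ arms is stochastically dominated by $\chi^2_m$. The critical value is thus at most $J_{\mathrm{eff}}/\alpha=o_p(J)$.

The profile deviance at $1/2$ is at least the sum of the one-sample deviances of the arms with $\bar X_j>1/2$. For binary data, Pinsker's inequality shows that each of these is at least $Z_j^2$. The profile deviance is therefore at least
$$\sum_j(Z_j^+)^2=J\{1/2+o_p(1)\}.$$
It exceeds the critical value with probability tending to one. ∎
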